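# Semi-Supervised Learning of Arbitrarily Many Concepts

Claude

*Autonomous unpublished manuscript*

**Keywords:** concept learning, pac-learning, labeled pairs, Boolean formulas, canonical correlation.

**Abstract.** In the ss-learning model of Board and Pitt (1989), $r$ disjoint concepts must be learned from random pairs of points marked only *same* or *different*. Their algorithm for monomials over $n$ variables takes time $n^{O(r)}$, and their main open problem asks for time polynomial in $r$. Such an algorithm is given here. More strongly, every monomial concept of weight at least $\alpha$ is learned in time polynomial in $n$ and $1/\alpha$, whatever the number and form of the other concepts. A general sufficient condition extends the result to $k$CNF, $k$DNF, $k$-decision lists with boundedly many alternations, boxes in any dimension, and internal disjunctive concepts.

## 1. Introduction

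In Valiant's (1984) model of concept learning, every random example arrives with its label. Board and Pitt (1989) studied a less informative teacher. There are $r$ disjoint concepts, and the teacher draws two independent points and says only whether they belong to the same one. The learner must find a formula for each concept. They called this semi-supervised learning, or *ss-learning*, and proved that monomials, $k$CNF, $k$DNF, and $k$-decision lists are ss-learnable in polynomial time for each constant $r$.

The restriction to constant $r$ is inherent in their method. For monomials, they regard the relation "same concept" as an $r$-term DNF formula over $2n$ variables and learn it as an $r$CNF formula. That step works for every distribution on pairs, including distributions on pairs of the form $(x,x)$. Making it polynomial in $r$ would therefore give a polynomial time prediction algorithm for DNF. They left as a main open problem whether monomials, or any of their other families, can nevertheless be ss-learned in time polynomial in $r$. Their own bounds polynomial in $r$ concern fixed classes of constant VC dimension.

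Later work on pairs has taken several directions. One line gives loss functions and consistency results (Bao, Niu, & Sugiyama, 2018; Hsu et al., 2019; Ritchie, Vandermeulen, & Scott, 2020), without a polynomial time algorithm for the present problem. Co-training gives efficient algorithms for two classes from conditionally independent views (Blum & Mitchell, 1998; Balcan & Blum, 2010). Chen and Moitra (2019) learn mixtures of $r$ subcubes from single points, in time $n^{O(\log r)}$ for fixed $r$, but they assume uniform components and recover only the distribution. Black, Mazumdar, Saha, and So (2026) learn axis-aligned partitions when the learner chooses its queries. To our knowledge, the problem of Board and Pitt has remained open.

We solve it by proving a statement in which $r$ does not appear. Every concept that is a monomial and has weight at least $\alpha$ can be learned to accuracy $\gamma$ in time polynomial in $n$, $1/\alpha$, and $1/\gamma$. The remaining concepts may be arbitrary sets, there may be exponentially many of them, and the distribution may produce points belonging to no concept. Taking $\alpha=\gamma=\epsilon/r$ gives ss-learning in time polynomial in $r$. We also answer a second question of Board and Pitt, by showing that internal disjunctive concepts are ss-learnable with no constant bound on their compound terms.

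The algorithm maintains a short list of real-valued features. It repeatedly multiplies them by all literals, and then uses labeled pairs to shorten the list again. Multiplication improves the best linear approximation to every monomial at once, while shortening loses almost nothing for any concept. Neither step needs to know which linear combination belongs to which concept.

Several ingredients have precedents.

- The shortening step is a regularized canonical correlation analysis (Hotelling, 1936). Foster, Kakade, and Zhang (2008) showed that this analysis preserves the linear predictive power of given features in two-view problems.
- Alternating multiplication with pruning appears in the supervised Basis Learner of Livni, Shalev-Shwartz, and Shamir (2013).
- Feldman (2012) showed that conjunctions admit local improvements in squared error under every distribution. His updates truncate the hypothesis, whereas we need an update that is affine in it.
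- We finish by learning an *intermediate oracle* that labels examples for a pac-learning algorithm, a device due to Board and Pitt.

Our contribution is to combine the first two operations and prove that they reach all the monomial concepts in polynomial time.

Section 2 gives the definitions, and Section 3 treats monomials. Section 4 extracts a sufficient condition, which is applied to Boolean formulas in Section 5 and to ordered attributes in Section 6. Section 7 considers the prediction of pairs and noisy labels, and Section 8 lists what remains open.

## 2. Notation, definitions, and background

The domain is $X=\{0,1\}^n$, except in Section 6. We identify a concept with its indicator function and write $\oplus$ for symmetric difference. Expectations are over independent points $x,y$ drawn from an unknown distribution $D$. For a real function $z$, let $\|z\|^2=\mathbf E[z(x)^2]$. The Euclidean length of a vector $w$ is $|w|$, and $\preceq$ is the positive semidefinite order on matrices.

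Concepts $f_1,\dots,f_r$ are *disjoint* if $D(f_i\cap f_j)=0$ for $i\ne j$. We ignore sets of weight zero throughout. Write $p_i=D(f_i)$, and call $f_i$ *$\alpha$-significant* if $p_i\ge\alpha$. The oracle LABELED-PAIRS returns $(x,y,K(x,y))$, where

$$K(x,y)=\sum_{i=1}^r f_i(x)f_i(y). \tag{1}$$

Thus $K=1$ means *same*. When the concepts cover $D$, this is the oracle of Board and Pitt. Otherwise a pair containing an uncovered point is marked *different*. Discarding labels gives unlabeled examples from $D$.

Let $F=\bigcup_n F_n$ and $G=\bigcup_n G_n$ be families of formulas that can be evaluated in polynomial time. We say $F$ is *pac-learnable in terms of* $G$ if some algorithm, given random labeled examples of any $f\in F_n$ under any $D$, outputs $g\in G_n$ with $D(f\oplus g)\le\epsilon$ with probability at least $1-\delta$, in time polynomial in $n,1/\epsilon,1/\delta$. Here and below, "in terms of $G$" is omitted when $G=F$.

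**Theorem 2.1** (Valiant, 1984, 1985; Rivest, 1987). Monomials are pac-learnable. For each constant $k$, so are $k$CNF, $k$DNF, and $k$-decision lists.

**Definition 2.2** (Board & Pitt, 1989). Let $\mathcal F=\{f_1,\dots,f_r\}$ be disjoint concepts covering $D$. A collection $\mathcal G$ is *$\epsilon$-close* to $\mathcal F$ if there are $\mathcal G'\subseteq\mathcal G$ and an injection $I:\mathcal G'\to\mathcal F$ for which the following points have total weight at most $\epsilon$:

- points in no member of $\mathcal G'$;
- points in $g\oplus I(g)$ for some $g\in\mathcal G'$;
- points in two members of $\mathcal G$.

An *ss-learning algorithm* for $F$ uses LABELED-PAIRS for any such $\mathcal F\subseteq F_n$ and, with probability at least $1-\delta$, outputs an $\epsilon$-close collection of formulas from $F_n$. For learning in terms of $G$, the formulas come from $G_n$.

We will meet a stronger requirement.

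**Definition 2.3.** $F$ is *individually ss-learnable* in terms of $G$ if there is an algorithm with the following property. It receives $n$, parameters $\alpha,\gamma,\delta\in(0,1)$, and LABELED-PAIRS for any $D$ and any disjoint concepts $f_1,\dots,f_r$, **not necessarily in $F_n$**. It runs in time polynomial in $n,1/\alpha,1/\gamma,1/\delta$. With probability at least $1-\delta$ it outputs a set $\mathcal G\subseteq G_n$ of at most $2/\alpha$ formulas, for which some injection $I:\mathcal G\to\{f_1,\dots,f_r\}$ satisfies:

1. $D(g\oplus I(g))\le\gamma$ for every $g\in\mathcal G$;
2. every $\alpha$-significant $f_i$ that belongs to $F_n$ is in the image of $I$.

**Lemma 2.4.** If $F$ is individually ss-learnable in terms of $G$, then $F$ has an ss-learning algorithm in terms of $G$ that takes $r$ as input and runs in time polynomial in $n,r,1/\epsilon,1/\delta$.

*Proof.* Take $\alpha=\gamma=\epsilon/r$ and $\mathcal G'=\mathcal G$. Let $Z$ be the union of the sets $g\oplus I(g)$ and of the concepts outside the image of $I$. Each of the $r$ concepts contributes at most $\epsilon/r$ to $D(Z)$. A point outside $Z$ lies in some $I(g)$, hence in $g$, and in no other member of $\mathcal G$. So $Z$ contains all three kinds of error. □

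## 3. Semi-supervised learning of many monomials

**Theorem 3.1.** Monomials are individually ss-learnable. In particular, $r$ disjoint monomials can be ss-learned in time polynomial in $n$, $r$, $1/\epsilon$, and $1/\delta$.

To see the idea, suppose that expectations are known exactly. Given a linear space of functions, consider the orthogonal projections of $f_1,\dots,f_r$ onto it. The pairs need not identify these projections, but by (1) they determine their span. So the space can be cut down to dimension at most $r$ without worsening the approximation of any concept.

Now multiply the surviving functions by literals. If $z$ approximates a monomial, the enlarged space contains a function that shrinks $z$ wherever a literal of that monomial is false, and moves it toward 1 elsewhere. This is a better approximation. We cut the space down again and repeat. The proof must control the sampling error and the magnitude of the functions over polynomially many rounds. It must also remove the dependence on $r$ and turn the final space into formulas.

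**Definition 3.2.** For $h:X\to\mathbb R^d$ and a concept $f$, let

$$\operatorname{err}(f,h)=\min_{|w|\le1}\|f-w\cdot h\|^2 .$$

Given Boolean functions $\phi_j$, called *tests*, one of which is the constant 1, the *expansion* of $h$ is the vector whose coordinates are all the functions $\phi_j$ and $\phi_jh_a$.

In this section the tests are 1 and the $2n$ literals.

**Lemma 3.3.** Let $0<\xi<1$ and $\Lambda=1+2n/\xi$, and let $\psi$ be the expansion of $h$. For every monomial $f$ there is a vector $w'$ with $|w'|\le3$ such that

$$\|f-w'\cdot\psi\|^2\le\Big(1-\frac1\Lambda\Big)\operatorname{err}(f,h)+\frac\xi\Lambda .$$

*Proof.* Let $z=w\cdot h$ attain $\operatorname{err}(f,h)$. Let $V(x)$ count the literals of $f$ that are false at $x$, and put

$$B=1+\frac V\xi,\qquad z'=z+\frac{1-Bz}{\Lambda}.$$

The function $B/\Lambda$ is a combination of tests whose coefficients have absolute sum at most 1. Hence each of $z$, $1/\Lambda$, and $Bz/\Lambda$ is a combination of the coordinates of $\psi$ with a coefficient vector of length at most 1. Thus $z'=w'\cdot\psi$ with $|w'|\le3$.

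Fix a point and let $\theta=B/\Lambda\in[1/\Lambda,1]$. Then $z'=(1-\theta)z+\theta/B$, so by convexity

$$(f-z')^2\le\Big(1-\frac1\Lambda\Big)(f-z)^2+\frac{(1-Bf)^2}{\Lambda B}.$$

If $f=1$, then $B=1$ and the last term vanishes. If $f=0$, then $B\ge1/\xi$ and the last term is at most $\xi/\Lambda$. Taking expectations proves the lemma. □

The next lemma shortens a list of features. In it and in Lemma 3.5, the given features are assumed to be evaluable in polynomial time. All numerical parameters are taken to be rational.

**Lemma 3.4.** Let $\psi:X\to[-L,L]^M$ and $\lambda,\delta\in(0,1)$ be given. In time polynomial in $M,L,1/\lambda,1/\delta$, one can use LABELED-PAIRS to construct a function $h$ with the following properties, with probability at least $1-\delta$.

1. $h$ has at most $1/\lambda$ coordinates, and $|h(x)|\le2/\lambda$ for all $x$.
2. For every $i$ and every $w$ with $|w|\le3$,
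$$\operatorname{err}(f_i,h)\le\|f_i-w\cdot\psi\|^2+5\lambda .$$

*Proof.* Put $\kappa=\lambda/9$, $\mu_i=\mathbf E[f_i\psi]$, and $H=\mathbf E[\psi\psi^T]$. By (1) and the independence of $x$ and $y$,

$$\Gamma:=\mathbf E\big[K(x,y)\psi(x)\psi(y)^T\big]=\sum_i\mu_i\mu_i^T .$$

Apply Hoeffding's inequality to each entry. Polynomially many pairs give, with probability at least $1-\delta$, symmetric estimates $\hat H$ and $\hat\Gamma$ whose errors in operator norm are at most $\kappa/2$ and $\kappa\lambda/4$ respectively. Assume these bounds hold, and let $Q=(\hat H+\kappa\,\mathrm{Id})^{-1/2}$. Then

$$H+\tfrac\kappa2\,\mathrm{Id}\preceq Q^{-2}\preceq H+\tfrac{3\kappa}2\,\mathrm{Id}. \tag{2}$$

In particular $QHQ\preceq \mathrm{Id}$ and $Q^2\preceq(2/\kappa)\mathrm{Id}$.

Let $u_i=Q\mu_i$. By the Cauchy–Schwarz inequality,

$$|u_i|^2=\mathbf E[f_i\,(u_i\cdot Q\psi)]\le\sqrt{p_i}\,|u_i|,$$

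so $|u_i|^2\le p_i$. In the other direction, expand $|Q\mu_i-Q^{-1}w|^2\ge0$ and use (2). For $|w|\le3$ this gives

$$|u_i|^2\ge2w\cdot\mu_i-w^THw-\tfrac{3\lambda}2=p_i-\|f_i-w\cdot\psi\|^2-\tfrac{3\lambda}2 . \tag{3}$$

The matrix $C=Q\Gamma Q=\sum_iu_iu_i^T$ is positive semidefinite, with trace at most $\sum_ip_i\le1$. The matrix $\hat C=Q\hat\Gamma Q$ is within $\lambda/2$ of $C$ in operator norm. Take an orthonormal eigenbasis of $\hat C$, and let the rows of $P$ be the basis vectors with eigenvalue at least $3\lambda/2$.

Each row $a$ satisfies $a^TCa\ge\lambda$, so there are at most $1/\lambda$ rows. Each unit vector $a$ orthogonal to the rows satisfies

$$(a\cdot u_i)^2\le a^TCa\le2\lambda .$$

Consequently $v_i=Pu_i$ satisfies $|u_i|^2-2\lambda\le|v_i|^2\le1$.

Put $g=PQ\psi$, interpreted as the zero function if $P$ has no rows. Then $\mathbf E[gg^T]\preceq \mathrm{Id}$ and $\mathbf E[f_ig]=v_i$. Together with (3), these give

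$$\|f_i-v_i\cdot g\|^2\le p_i-|v_i|^2\le\|f_i-w\cdot\psi\|^2+\tfrac{7\lambda}2 . \tag{4}$$

Finally, round $PQ$ to a matrix $U$ of dyadic rationals such that $|U\psi(x)-g(x)|\le\lambda/6$ for all $x$. Define

$$h(x)=\begin{cases}U\psi(x)&\text{if }|U\psi(x)|\le2/\lambda,\\0&\text{otherwise.}\end{cases}$$

The left side of (4) is at most 1, so replacing $g$ by $U\psi$ increases it by at most $\lambda/3+\lambda^2/36\le\lambda/2$. The second case in the definition of $h$ implies $|g(x)|>1/\lambda$. Since $\mathbf E|g|^2\le1/\lambda$, this case has probability at most $\lambda$, and the squared error there is at most 1. The total loss is therefore at most $7\lambda/2+\lambda/2+\lambda=5\lambda$.

Polynomially many bits suffice for these computations. A backward stable method for the symmetric eigenproblem (Golub & Van Loan, 2013, Chapter 8) approximates, to the required precision, the spectral decomposition of a matrix exponentially close to $\hat C$. We count that perturbation as part of the error in $\hat\Gamma$, so no gap between eigenvalues is needed. □

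We next obtain an intermediate oracle from the features. It need only be accurate when its first argument lies in a concept that the features approximate well. The iteration in the proof is the standard squared-error argument used for regularity and multicalibration (Trevisan, Tulsiani, & Vadhan, 2009; Hébert-Johnson et al., 2018). Test functions of low degree in the predictor were studied by Gopalan et al. (2022).

**Lemma 3.5.** Let $h:X\to[-L,L]^d$, with $L,d\ge1$, and $\zeta,\delta\in(0,1)$ be given. In time polynomial in $d,L,1/\zeta,1/\delta$, one can construct a polynomial time predicate SC on pairs such that, with probability at least $1-\delta$, every $f_i$ with $\operatorname{err}(f_i,h)\le\zeta$ satisfies

$$\Pr[x\in f_i\text{ and }\mathrm{SC}(x,y)\ne f_i(y)]\le16\sqrt\zeta .$$

*Proof.* Put $\tau=\zeta/(2L^2(d^2+d))$. We maintain a function $S:X\times X\to[0,1]$, initially zero. At each step consider the $d^2+d$ functions

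$$J(x,y)=h_a(x)h_b(y)/L^2\qquad\text{and}\qquad J(x,y)=h_a(x)S(x,y)/L^2,$$

all bounded by 1 in absolute value. Using fresh pairs, estimate each $\mathbf E[J(K-S)]$ to within $\tau/2$. If some estimate has absolute value at least $3\tau/2$, replace $S$ by $S\pm\tau J$, with the sign of that estimate, and truncate to $[0,1]$. Otherwise stop.

When the estimates are accurate, each update lowers $\mathbf E(K-S)^2$ by at least $2\tau^2-\tau^2=\tau^2$, since truncation cannot increase the error. So there are at most $1/\tau^2$ updates. We impose this limit and take enough pairs that all estimates are accurate with probability at least $1-\delta$. On stopping, $|\mathbf E[J(K-S)]|\le2\tau$ for every $J$.

Now let $f=f_i$, and let $z=w\cdot h$ satisfy $|w|\le1$ and $\|f-z\|\le\sqrt\zeta$. Expanding in the functions $J$ gives

$$\mathbf E\big[z(x)(z(y)-S)(K-S)\big]\le2\tau L^2(d^2+d)=\zeta .$$

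Also,

$$f(x)(f(y)-S)-z(x)(z(y)-S)=(f(x)-z(x))(f(y)-S)+z(x)(f(y)-z(y)).$$

Since $\|z\|\le2$, the right side has expected absolute value at most $3\sqrt\zeta$. Moreover $|K-S|\le1$, and $K(x,y)=f(y)$ whenever $x\in f$. Hence

$$\mathbf E\big[f(x)(f(y)-S)^2\big]=\mathbf E\big[f(x)(f(y)-S)(K-S)\big]\le4\sqrt\zeta .$$

Let $\mathrm{SC}(x,y)=1$ exactly when $S(x,y)\ge1/2$. A mistake with $x\in f$ forces $(f(y)-S)^2\ge1/4$, and the bound follows. □

We can now give the algorithm. By decreasing $\gamma$ if necessary, assume $\gamma\le\alpha/16$. Put $\beta=\alpha\gamma/8$. Let $\mathcal A$ be a pac-learning algorithm for monomials, and let $m\ge1$ be its sample size for accuracy $\beta$ and failure probability $\alpha\delta/8$. Define, in order,

$$\ell=\Big\lceil\frac1\alpha\ln\frac8{\alpha\delta}\Big\rceil,\qquad \rho=\frac{\alpha\delta}{8\ell m},\qquad \xi=\Big(\frac\rho{28}\Big)^2,$$

$$\Lambda=1+\frac{2n}\xi,\qquad \lambda=\frac\xi{5\Lambda},\qquad T=\Big\lceil\Lambda\ln\frac1\xi\Big\rceil .$$

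For a formula $c$, let

$$R(c)=\Pr[x\in c\text{ and }K(x,y)\ne c(y)].$$

**Individual ss-Learning Algorithm**

1. Start with the single feature $h^{(0)}=0$. For $t=1,\dots,T$, obtain $h^{(t)}$ by applying Lemma 3.4 to the expansion of $h^{(t-1)}$, with fresh pairs, parameter $\lambda$, and failure probability $\delta/(8T)$. Abort if $h^{(t)}$ has more than $1/\lambda$ coordinates.
2. Obtain SC by applying Lemma 3.5 to $h^{(T)}$, with $\zeta=3\xi$ and failure probability $\delta/8$.
3. Draw fresh points $x_1,\dots,x_\ell$ and $y_1,\dots,y_m$. For each $a\le\ell$, run $\mathcal A$ on the sample $(y_b,\mathrm{SC}(x_a,y_b))_{b\le m}$. Use the same random bits in every run, and stop each run at the time bound of $\mathcal A$. Call the formulas produced *candidates*.
4. Using fresh pairs, estimate $D(c)$, $R(c)$, and $D(c\oplus c')$ for all candidates $c,c'$ to within $\beta$, with total failure probability $\delta/8$. *Accept* $c$ if the estimate of $D(c)$ is at least $\alpha-2\beta$ and the estimate of $R(c)$ is at most $3\beta$.
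5. Output a maximal set of accepted candidates whose estimated pairwise distances are all at least $\alpha/2$.

**Definition 3.6.** A run of the algorithm is *good* if:

- **(A)** $\operatorname{err}(f_i,h^{(T)})\le3\xi$ for every $f_i$ that is a monomial;
- **(B)** $\Pr[x\in f_i\text{ and }\mathrm{SC}(x,y)\ne f_i(y)]\le\rho$ for every such $f_i$;
- **(C)** every $\alpha$-significant monomial $f_i$ has a candidate $c$ with $D(c\oplus f_i)\le\beta$;
- **(D)** all estimates in step 4 are accurate to within $\beta$.

**Lemma 3.7.** The output of a good run satisfies Definition 2.3.

*Proof.* Let $[x]$ be the concept containing $x$, or the empty set if there is none. Then

$$R(c)=\mathbf E_x\big[c(x)\,D(c\oplus[x])\big]. \tag{5}$$

By (D), an accepted candidate $c$ has $D(c)\ge\alpha-3\beta\ge3\alpha/4$ and $R(c)\le4\beta=\alpha\gamma/2$. By (5), some $x\in c$ has

$$D(c\oplus[x])\le R(c)/D(c)\le\gamma .$$

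Set $I(c)=[x]$. Its weight is at least $3\alpha/4-\gamma\ge\alpha/2$, so it is one of the concepts.

Two distinct concepts of weight at least $\alpha/2$ are at distance at least $\alpha$. So for accepted $c,c'$, the estimated distance is at most $2\gamma+\beta<\alpha/2$ if $I(c)=I(c')$, and at least $\alpha-2\gamma-\beta>\alpha/2$ otherwise. Step 5 therefore keeps exactly one candidate for each value of $I$. Hence $I$ is injective on the output, which has at most $2/\alpha$ members.

It remains to verify condition 2. Let $f_i$ be an $\alpha$-significant monomial, and let $c$ be its candidate from (C). Then $D(c)\ge\alpha-\beta$. In (5), the points of $c\cap f_i$ contribute at most $\beta$, and so do the points of $c\setminus f_i$. Thus $R(c)\le2\beta$, and $c$ is accepted. Since $D(I(c)\oplus f_i)\le\gamma+\beta<\alpha$, we have $I(c)=f_i$. □

**Lemma 3.8.** A run is good with probability at least $1-3\delta/4$.

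*Proof.* With probability at least $1-\delta/8$, every application of Lemma 3.4 succeeds. In that case, fix any monomial $f_i$ and put $e_t=\operatorname{err}(f_i,h^{(t)})$. Lemmas 3.3 and 3.4 give

$$e_t\le\Big(1-\frac1\Lambda\Big)e_{t-1}+\frac\xi\Lambda+5\lambda=\Big(1-\frac1\Lambda\Big)e_{t-1}+\frac{2\xi}\Lambda .$$

As $e_0\le1$, it follows that $e_T\le(1-1/\Lambda)^T+2\xi\le3\xi$. This is (A). No union bound over concepts is needed, because Lemma 3.4 holds for all of them together.

Given (A), Lemma 3.5 yields (B) except with probability $\delta/8$, since $16\sqrt{3\xi}\le\rho$.

Given (B), fix an $\alpha$-significant monomial $f_i$. It has a $\beta$-accurate candidate unless one of three events occurs.

- No $x_a$ lies in $f_i$. This has probability at most $(1-\alpha)^\ell\le\alpha\delta/8$.
- Some $x_a\in f_i$ and some $y_b$ have $\mathrm{SC}(x_a,y_b)\ne f_i(y_b)$. This has probability at most $\ell m\rho=\alpha\delta/8$.
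- $\mathcal A$ fails on the correctly labeled sample $(y_b,f_i(y_b))_{b\le m}$. This has probability at most $\alpha\delta/8$.

There are at most $1/\alpha$ significant concepts, so (C) fails with probability at most $3\delta/8$. Finally, (D) fails with probability at most $\delta/8$. The four bounds sum to $3\delta/4$. □

To complete the proof of Theorem 3.1, we bound the running time. The quantities $\ell$, $m$, $1/\xi$, $1/\lambda$, and $T$ are polynomial in $n,1/\alpha,1/\gamma,1/\delta$. In every round, the expansion has at most $(2n+1)(1+1/\lambda)$ coordinates, each bounded by $2/\lambda$. These bounds do not grow from round to round.

The value $h^{(t)}(x)$ is computed by $t$ successive matrix multiplications and comparisons, each of which adds polynomially many bits to the numbers involved. The function $S$ is evaluated in the same way, by replaying its updates. All steps therefore take polynomial time. Lemmas 3.7 and 3.8 give the first assertion of the theorem, and Lemma 2.4 gives the second. □

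## 4. A sufficient condition for individual ss-learning

Apart from pac-learnability, the only property of monomials used above was Lemma 3.3. Its proof compared a monomial with the quotient $1/B$, and we now allow a general numerator. Rational approximation has been used in learning before (Klivans, O'Donnell, & Servedio, 2004). Here the approximation error must be weighted by the denominator.

**Definition 4.1.** A family $F$ has *polynomial quotients* if there is an algorithm that, given $n$, parameters $\xi,\delta\in(0,1)$, and unlabeled examples from any $D$, outputs a number $\Lambda\ge1$ and a list of tests including the constant 1. Its running time, the value of $\Lambda$, and the time to evaluate the tests must be polynomial in $n,1/\xi,1/\delta$. With probability at least $1-\delta$, for every $f\in F_n$ there must be linear combinations $A$ and $B$ of the tests such that:

1. the coefficients of each have absolute sum at most $\Lambda$;
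2. $B\ge1$ everywhere;
3. $\mathbf E\big[(A-Bf)^2/B\big]\le\xi$.

The learner is never required to find $A$ or $B$.

**Theorem 4.2.** If $F$ has polynomial quotients and is pac-learnable in terms of $G$, then $F$ is individually ss-learnable in terms of $G$.

*Proof.* Let $\mathcal A$ be the pac-learning algorithm, and define $\beta,m,\ell,\rho,\xi$ as in Section 3. Obtain the tests and $\Lambda$ from Definition 4.1, with failure probability $\delta/4$. Define $\lambda$ and $T$ from this $\Lambda$, and run the same algorithm.

We need only reprove Lemma 3.3. Given $f\in F_n$ and $z=w\cdot h$ with $|w|\le1$, put

$$z'=z+\frac{A-Bz}{\Lambda}.$$

By condition 1, $z'=w'\cdot\psi$ with $|w'|\le3$. Conditions 1 and 2 give $1\le B\le\Lambda$. So $z'$ is a convex combination of $z$ and $A/B$, with weight $B/\Lambda$ on the latter. Therefore

$$(f-z')^2\le\Big(1-\frac1\Lambda\Big)(f-z)^2+\frac{(A-Bf)^2}{\Lambda B}.$$

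Taking expectations and using condition 3 gives the required inequality. The rest of Section 3 applies with "member of $F_n$" in place of "monomial," and the total failure probability is at most $\delta$. □

## 5. Individual ss-learning of other Boolean formulas

Fix $k$. Throughout this section the tests are all monomials with at most $k$ literals, including the empty monomial 1. Their number $N$ is at most $(2n+1)^k$. By Lemma 2.4, each corollary also gives ss-learning in time polynomial in $r$.

**Corollary 5.1.** For each constant $k$, $k$CNF is individually ss-learnable.

*Proof.* The number $V(x)$ of distinct clauses of $f$ falsified by $x$ is a sum of at most $N$ tests. Take $A=1$, $B=1+V/\xi$, and $\Lambda=1+N/\xi$. Then $(A-Bf)^2/B$ is zero on $f$ and at most $\xi$ elsewhere. Apply Theorems 2.1 and 4.2. □

A $k$-decision list is a sequence of tests, each with an output bit. Its value is the bit of the first satisfied test. We may assume that no test is repeated and that the last test is 1. A *block* is a maximal run of consecutive entries with the same bit.

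**Corollary 5.2.** For all constants $k$ and $a$, the $k$-decision lists with at most $a$ blocks are individually ss-learnable in terms of $k$-decision lists.

*Proof.* As in the familiar representation of a decision list by a threshold function, we give earlier entries much larger weights. Let $b_j$ be the bit of block $j$, and let $V_j(x)$ count its satisfied tests. Put

$$c_a=1,\qquad c_j=\frac{(Nc_{j+1})^2}{\xi}\quad(j<a),\qquad \Lambda=Nc_1 .$$

For constant $a$, $\Lambda$ is polynomial in $N$ and $1/\xi$. Summing over the blocks, define

$$A=\sum_jb_jc_jV_j,\qquad B=\sum_jc_jV_j .$$

Condition 1 of Definition 4.1 is immediate. If the first test satisfied by $x$ lies in block $j$, then $f(x)=b_j$ and $B(x)\ge c_j\ge1$. Only later blocks contribute to $A(x)-B(x)f(x)$. This difference is therefore zero if $j$ is the last block, and otherwise

$$(A(x)-B(x)f(x))^2\le(Nc_{j+1})^2=\xi c_j\le\xi B(x).$$

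Thus conditions 2 and 3 hold, and Theorems 2.1 and 4.2 apply. □

**Corollary 5.3.** For each constant $k$, $k$DNF is individually ss-learnable.

*Proof.* A $k$DNF formula is a $k$-decision list with at most two blocks, so the preceding proof supplies polynomial quotients. Use the pac-learning algorithm for $k$DNF in Theorem 4.2. □

## 6. Ordered attributes and internal disjunctive concepts

Now let $X$ be a product of $n$ ordered sets, each finite or the real line, and count a comparison of two values as one step. A *$q$-interval product* is a set $Y_1\times\dots\times Y_n$ in which each $Y_j$ is a union of at most $q$ intervals. The bound $q\ge1$ is given to the learner, and polynomial bounds may depend on it.

**Lemma 6.1.** The $q$-interval products have polynomial quotients.

*Proof.* Put $\nu=\xi/(4n(q+1))$. Intervals have VC dimension at most 2. By the $\epsilon$-net theorem (Blumer et al., 1989), a sample of size polynomial in $1/\nu$ and $\log(n/\delta)$ has the following property with probability at least $1-\delta$: in every coordinate, each interval of marginal weight greater than $\nu$ contains a sample value. As tests, take 1 and all conditions $s\le x_j\le t$, where $s$ and $t$ are sample values in coordinate $j$.

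Let $f=Y_1\times\dots\times Y_n$. The complement of each $Y_j$ consists of at most $q+1$ intervals. For each of these that contains a sample value, choose the test given by its least and greatest sample values. Let $V$ be the sum of the chosen tests over all coordinates. Then $V=0$ on $f$.

In each complementary interval, the uncovered part consists of at most two intervals containing no sample value. Hence

$$\Pr[x\notin f\text{ and }V(x)=0]\le2n(q+1)\nu=\xi/2 .$$

Take $A=1$, $B=1+2V/\xi$, and $\Lambda=1+2n(q+1)/\xi$. Then

$$\mathbf E\big[(A-Bf)^2/B\big]=\mathbf E[(1-f)/B]\le\xi/2+\xi/2=\xi . \qquad\square$$

An *internal disjunctive concept* is a conjunction of compound terms, each a disjunction of elementary conditions on one attribute. An elementary condition specifies an interval of a linear attribute, or the leaves below a node of a tree-structured attribute. The size of the concept is its number of elementary conditions.

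**Theorem 6.2.** Axis-parallel boxes in $\mathbb R^n$ are individually ss-learnable. Internal disjunctive concepts of size at most $q$ are individually ss-learnable in terms of internal disjunctive concepts, in time polynomial also in $q$.

*Proof.* Boxes are 1-interval products, and they are pac-learnable in time polynomial in $n$ (Blumer et al., 1989).

Order the leaves of each attribute tree from left to right, so that each node specifies an interval. An internal disjunctive concept of size at most $q$ is then a $q$-interval product. Haussler (1988) showed that these concepts are pac-learnable in terms of internal disjunctive concepts, in time polynomial in the size of the target and the other parameters. Both assertions now follow from Lemma 6.1 and Theorem 4.2. □

## 7. Predicting pairs and tolerating noise

The dependence on $r$ in Lemma 2.4 cannot be removed, since an $\epsilon$-close collection may need $(1-\epsilon)r$ formulas. It does disappear when the goal is to predict the labels of pairs.

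**Theorem 7.1.** Let $F$ be individually ss-learnable in terms of some family $G$. For any number of disjoint concepts from $F_n$, the function $K$ can be predicted on random pairs with error at most $\epsilon$, with probability at least $1-\delta$, in time polynomial in $n,1/\epsilon,1/\delta$.

*Proof.* Take $\alpha=\epsilon/2$ and $\gamma=\epsilon^2/16$. Predict *same* when some output formula contains both points. A mistake can occur in only two ways. First, one of the points may lie in some $g\oplus I(g)$, which has probability at most $2(2/\alpha)\gamma=\epsilon/2$. Second, both points may lie in one concept outside the image of $I$, which has probability at most

$$\sum_{i:\,p_i<\alpha}p_i^2\le\alpha=\epsilon/2 . \qquad\square$$

**Corollary 7.2.** Suppose each pair label is flipped independently with a known probability $\eta<1/2$. For every family satisfying the hypotheses of Theorem 4.2, the conclusions of Theorems 4.2 and 7.1 still hold, with time polynomial also in $1/(1-2\eta)$.

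*Proof.* The algorithm uses pair labels only to estimate $\Gamma$, the quantities $\mathbf E[J(K-S)]$, and

$$R(c)=\mathbf E\big[c(x)\big(K+c(y)-2Kc(y)\big)\big].$$

Each integrand is affine in $K$. If $b$ is the observed label, then $(b-\eta)/(1-2\eta)$ has conditional expectation $K(x,y)$ and absolute value at most $1/(1-2\eta)$. Substitute it for $K$ and enlarge the samples accordingly. The pac-learning algorithm receives its labels from SC, so it need not tolerate noise itself. □

## 8. Conclusion

We have shown that labeled pairs suffice to learn each significant monomial concept efficiently, however many other concepts are present and however complicated they are. This gives the polynomial dependence on $r$ sought by Board and Pitt, and removes the requirement that the concepts cover the distribution. The same holds for every pac-learnable family with polynomial quotients.

One of their Boolean families is only partly covered. For $k$-decision lists with an unbounded number of blocks, the weights in Corollary 5.2 are not polynomially bounded, and we do not know whether ss-learning is possible in time polynomial in $r$. We also do not settle whether every pac-learnable family is ss-learnable. Finally, our polynomials have high degree, and it would be interesting to determine how few pairs an efficient algorithm can use.
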